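# How Tight Can Generalization Guarantees for Cold Posteriors Be? PAC-Bayes by Exchanging Temperature for Data

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds certify a tempered posterior without setting data aside, but they do not say how far the certificate is from the truth. We prove a PAC-Bayes inequality that has no variance term, together with a converse. The resulting bound on the generalization gap is valid at every sample size, for every prior, every loss in $[0,1]$ and every distribution. On average over sample sizes, at a fixed inverse temperature $\beta$, it exceeds the true gap by a factor of at most $1+\beta$, plus $\tilde O(n^{-1/3})$. We show that no valid bound of any kind achieves a factor of smaller order than $\beta/\ln\beta$.

When the KL divergence from the prior is sublinear in $n$, more is possible at all cold temperatures, including empirical risk minimization. The expected loss is then obtained by extrapolating two training losses, with an average error of smaller order than the usual $\sqrt{\mathrm{KL}/n}$. No held-out or unlabeled data are used.

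## 1 Introduction

A tempered posterior reweights a prior by the exponential of $-\beta$ times the total training loss. Cold posteriors, those with large $\beta$, often predict better than the Bayesian one (Wenzel et al., 2020). Zhang (2024) studies why this happens and how such posteriors can be given tight guarantees. The thesis presents Recursive PAC-Bayes (Wu et al., 2024), which keeps the confidence information in the data used to build a prior. It also observes that the intermediate posteriors of that procedure are cold posteriors on subsamples.

The tightness of these guarantees has been judged by experiment. For general learning algorithms, tight bounds need not exist (Gastpar et al., 2024a,b). The standard sufficient condition is stability, but a tempered posterior can move its mass to unrelated hypotheses when a few points are added. This leaves a basic question: **with no assumption on the prior or the data, how accurately can a tempered posterior be certified from its own training set?**

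We answer it up to a logarithmic factor. The proof rests on cold posteriors on subsamples. If a subsample is cooled at the right rate, its marginal likelihood controls the moment generating function of the unknown expected loss.

**Contributions.**

- **(i)** We prove a PAC-Bayes bound with a data-informed prior and no variance term, and a converse to it (Section 3).
- **(ii)** We show that it recovers the generalization gap up to an explicit factor $R(\beta)\le1+\beta$, and that every valid bound loses a factor of order $\beta/\ln\beta$ on some problem (Section 4).
- **(iii)** We certify cold posteriors of sublinear complexity from their training losses, with slack $o(\sqrt{\mathrm{KL}/n})$ (Section 5).

The proofs are in the appendix.

## 2 Background

### 2.1 Notation and assumptions

Let $\ell:\mathcal H\times\mathcal Z\to[0,1]$ be a measurable loss, $\pi$ a prior on $\mathcal H$, and $Z_1,Z_2,\dots$ an i.i.d. sample from $\mathcal D$. We make no other assumptions. Write $L(h)=\mathbb E[\ell(h,Z)]$, and write $\hat L(h,S)$ for the average loss on $S$. A distribution $\rho$ in place of $h$ means averaging over $h\sim\rho$.

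Let $\Lambda_j(h)=\sum_{i\le j}\ell(h,Z_i)$. The tempered posterior on the first $j$ points and its negative log marginal likelihood are

$$\rho_j^\beta(dh)\propto e^{-\beta\Lambda_j(h)}\pi(dh),\qquad F_j=-\ln\mathbb E_\pi\big[e^{-\beta\Lambda_j}\big].$$

When the temperature is clear, $L_j$ and $\hat L_j$ denote the expected loss and the training loss of this posterior. Its generalization gap is $G_j=L_j-\hat L_j$. All three are random.

We split the first $n=m+k$ points, $S$, into the first $m$, $S_1$, and the last $k$, $S_2$. Throughout, $1\le k\le m$. For every $\rho$,

$$\mathrm{KL}(\rho\|\rho_j^\beta)=\mathrm{KL}(\rho\|\pi)+\beta\,\mathbb E_\rho[\Lambda_j]-F_j.\tag{1}$$

Put $M=(F_n-F_m)/(\beta k)\in[0,1]$. Then (1) gives

$$\hat L(\rho,S_2)+\frac{\mathrm{KL}(\rho\|\rho_m^\beta)}{\beta k}=M+\frac{\mathrm{KL}(\rho\|\rho_n^\beta)}{\beta k}.\tag{2}$$

So $M$ is the optimal value of the PAC-Bayes objective on $S_2$, with the previous posterior as prior. It is a rescaled conditional log marginal likelihood (Fong and Holmes, 2020).

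We use the change of measure inequality $\mathbb E_\rho[f]\le\mathrm{KL}(\rho\|\pi)+\ln\mathbb E_\pi[e^f]$. We also use the PAC-Bayes-kl inequality (Seeger, 2002; Maurer, 2004) in its Pinsker form: with probability at least $1-\delta$, for all $\rho$,

$$|L(\rho)-\hat L(\rho,S)|\le\sqrt{\frac{\mathrm{KL}(\rho\|\pi)+\ln(2\sqrt n/\delta)}{2n}}.\tag{3}$$

### 2.2 Earlier approaches

**Data-informed priors.** Ambroladze et al. (2007) learn the prior on $S_1$ and evaluate on $S_2$. Excess losses (Mhammedi et al., 2019) and recursion (Wu et al., 2024) reduce the variance, and localization (Catoni, 2007) reduces the divergence. These bounds retain a term that couples a variance with a divergence, and it can be far larger than the gap.

**Characterizations of the gap.** Aminian et al. (2021) express the expected gap of a tempered posterior through a symmetrized information, which depends on $\mathcal D$. Watanabe (2010) derives asymptotic relations between training and test losses in fixed analytic models. Wang and Yang (2026) derive PAC-Bayes bounds from the same theory.

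**Estimability.** Gastpar et al. (2024a,b) and Feldman et al. (2026) study when a learner's expected loss can be estimated from its training set. We are not aware of an earlier empirical bound proved to track the gap of an arbitrary tempered posterior.

### 2.3 The idea: exchanging temperature for data

Suppose for a moment that $\ell(\cdot,Z)$ were a Gaussian process. Then $\beta\Lambda_m$ would be $\beta mL$ plus noise of size $\beta\sqrt m$. Using $n$ points at inverse temperature $v$, where $nv^2=m\beta^2$, would give noise with the same law and add a multiple of $L$. A ratio of two marginal likelihoods would therefore act as a moment generating function of $L$.

For bounded losses we replace $v^2$ by Bennett's functions

$$g_-(v)=e^{-v}-1+v,\qquad g_+(v)=e^v-1-v.$$

The Gaussian identity then becomes a pair of inequalities valid at every temperature.

Reading a risk off the optimum of a Gaussian process is familiar from Chatterjee (2014). Our Poisson interpolation follows the method used for diluted spin glasses (Franz and Leone, 2003; Panchenko and Talagrand, 2004). Lemma 7 uses self-concordance in the sense of Bach (2010).

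## 3 A PAC-Bayes bound without a variance term

> **Section overview.** The PAC-Bayes objective on $S_2$ bounds a weighted average of the expected and training losses (Theorem 1). Its optimum is in turn bounded by such an average taken $k$ points earlier (Theorem 2).

Fix $\beta>0$ and $\delta\in(0,1)$. Define $v_-,v_+>0$ by

$$n\,g_-(v_-)=m\,g_-(\beta),\qquad m\,g_+(v_+)=n\,g_+(\beta),$$

and put

$$\alpha_-=\frac{nv_--m\beta}{\beta k},\qquad\alpha_+=\frac{n\beta-mv_+}{\beta k},\qquad\varepsilon=\sqrt{\frac{18\ln(4n/\delta)}{k}}.$$

Both weights lie in $(0,1)$. By Lemma 8, as $k/n\to0$ they tend to $a(\beta)/\beta$ and $b(\beta)/\beta$ respectively, where

$$a(w)=1-\frac{w}{e^w-1},\qquad b(w)=w-a(w).$$

For small $\beta$ both limits are close to $1/2$.

**Theorem 1.** With probability at least $1-\delta$, for all $\rho$,

$$\alpha_-L(\rho)+(1-\alpha_-)\hat L(\rho,S)\le\hat L(\rho,S_2)+\frac{\mathrm{KL}(\rho\|\rho_m^\beta)}{\beta k}+\varepsilon.$$

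**Theorem 2.** With probability at least $1-\delta$, for all $\rho$,

$$M\le\alpha_+L(\rho)+(1-\alpha_+)\hat L(\rho,S_1)+\frac{\mathrm{KL}(\rho\|\rho_m^\beta)}{\beta k}+\varepsilon.$$

**Discussion.**

- The classical linear bound with the same objective has $\frac{1-e^{-\beta}}{\beta}L(\rho)$ on the left. It pays for variance even when nothing is overfitted. In Theorem 1 the weights sum to one.
- The training loss on the left includes $S_1$, so the data that built the prior contribute to the certificate.
- The limiting weights cannot be improved. Let $h$ have i.i.d. Bernoulli$(p)$ coordinates under $\pi$, let $\ell(h,z)=h_z$, and let $Z$ be uniform on an index set much larger than $n^2$. With high probability the sampled indices are distinct. Then $L_n\approx p$, $\hat L_n=pe^{-\beta}/(1-p+pe^{-\beta})$ and $\beta M=-\ln(1-p+pe^{-\beta})$. The ratio $\beta(M-\hat L_n)/G_n$ tends to $a(\beta)$ as $p\to0$ and to $b(\beta)$ as $p\to1$.

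## 4 The gap is recovered up to a nearly optimal factor

> **Section overview.** For the tempered posterior, Theorem 1 is tight up to a factor that depends only on the temperature (Theorem 3). No valid bound improves this factor by more than a logarithm (Theorem 4).

Take $\rho=\rho_n^\beta$. By (2), Theorem 1 certifies the gap

$$\Gamma_n=\frac{M-\hat L_n+\varepsilon}{\alpha_-}.$$

Let

$$R(\beta)=\frac{b(\beta)}{a(\beta)}=\frac{\beta e^\beta-e^\beta+1}{e^\beta-1-\beta}.$$

We have $R(\beta)\le1+\beta$, $R(\beta)=1+\beta/3+O(\beta^2)$, and $R(1)<1.4$.

**Theorem 3.**

(a) With probability at least $1-2\delta$,

$$G_n\le\Gamma_n\le\frac{\alpha_+G_m+\hat L_m-\hat L_n+2\varepsilon}{\alpha_-}.$$

(b) Let $k\le N/2$, and compute $\Gamma_{N+1},\dots,\Gamma_{2N}$ with $\varepsilon=\sqrt{18\ln(16N^2/\delta)/k}$. Assume $\varepsilon\le1$. With probability at least $1-\delta$, we have $G_n\le\Gamma_n$ for all these $n$, and

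$$\frac1N\sum_{n=N+1}^{2N}\Gamma_n\le R(\beta)\,\frac1N\sum_{n=N+1}^{2N}G_n+(2+\beta)\Big(\frac{8k}{N}+2\varepsilon\Big).$$

With $k\asymp N^{2/3}$, the last term is $\tilde O((1+\beta)N^{-1/3})$. The slacks $\Gamma_n-G_n$ are nonnegative, so Markov's inequality turns (b) into a statement about most individual sample sizes. It concerns the posterior actually obtained from the data, and not only its average over datasets.

**Insight 1.** The training loss alone says little about the cold posterior effect, because cooling always lowers it. One more number, $M$, determines the gap up to the factor $R(\beta)$ and the additive term. For small $\beta$, the relation is $L_n\approx2M-\hat L_n$. This is a form of Watanabe's equation of state with no regularity condition on the model.

The factor grows as the posterior cools. The next theorem shows that this is unavoidable, even for bounds that know the prior and the loss and have unlimited computation.

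**Theorem 4.** For every $\beta\ge1000$ there is $\delta_0>0$ with the following property. For all large $N$ there are finite $\mathcal H$ and $\mathcal Z$, a prior, a loss and a distribution $\mathcal D$ such that, for **every** $n\in(N,2N]$:

1. Under $\mathcal D$, always $G_n\le L_n\le2\ln(\beta)/\beta$.
2. If a function $B(S)$ satisfies $\mathbb P(L_n>B)\le\delta_0$ for all data distributions, then $\mathbb P_{\mathcal D}(B-\hat L_n\ge1/100)\ge1/2$.

Thus the best possible factor on the gap has order between $\beta/\ln\beta$ and $\beta$.

## 5 Cold posteriors of sublinear complexity

> **Section overview.** The example behind Theorem 4 has a divergence of order $n$. For smaller divergences the dependence on the temperature disappears, and the expected loss can be read off the training curve.

In this section $L_j$, $\hat L_j$ and $G_j$ refer to $\rho_j^\lambda$ with $\lambda\ge1$. For finite $\mathcal H$ we allow $\lambda=\infty$, which is empirical risk minimization. The parameter $\beta$ appears only in the proof. Define

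$$\hat R=\frac{\sqrt n\,\hat L_n-\sqrt m\,\hat L_m}{\sqrt n-\sqrt m},\qquad\hat G=\hat R-\hat L_n,\qquad K=1+\max_{j\in\{m,n\}}\mathrm{KL}(\rho_j^\lambda\|\pi).$$

So $\hat R$ extrapolates the training loss to infinite data, linearly in $1/\sqrt n$. Extrapolating learning curves is an old heuristic (Cortes et al., 1994).

**Theorem 5.** With probability at least $1-\delta$, simultaneously for all $\lambda\ge1$,

$$L_n-\Delta\le\hat R\le L_m+\Delta,$$

where

$$\Delta=8\sqrt{\frac{|\hat G|K}{k}}+\frac{10K}{k}+5\sqrt{\frac{18\ln(8n^2/\delta)}{k}}.$$

The certificate $B_n=\hat R+\Delta$ is empirical, and the temperature may be chosen to minimize it. It applies to the posterior trained on all the data. Yet it exceeds by at most $2\Delta$ the true loss of the posterior that would have held out $S_2$.

In $\Delta$, the gap takes the place that the variance has in a Bernstein bound. For $k=m$ and $K\le n$, inequality (3) gives $\Delta=O\big((K/n)^{3/4}+\sqrt{\ln(n/\delta)/n}\big)$.

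**Corollary 6.** Let $\ln(N/\delta)=o(\bar K)$ and $\bar K=o(N)$. Compute $B_{N+1},\dots,B_{2N}$ at confidence level $\delta/N$. There is a choice of $k$ such that the following holds with probability at least $1-2\delta$. For every $\lambda\ge1$ with $1+\mathrm{KL}(\rho_j^\lambda\|\pi)\le\bar K$ for all $N/2\le j\le2N$, all the certificates are valid, and

$$\frac1N\sum_{n=N+1}^{2N}(B_n-L_n)=o\Big(\sqrt{\bar K/N}\Big).$$

The rate is uniform over priors, losses and distributions.

**Example.** Let $k=m$. Let $Z$ consist of independent uniform signs $\xi_i$, for $i\le\exp(n^{5/8})$, and $\zeta_j$, for $j\le\exp(n^{3/4})$. For $h=(i,j)$ put

$$\ell(h,Z)=\tfrac12+\tfrac14\big(\xi_i+n^{-1/16}\zeta_j\big).$$

Take $\pi$ uniform and $\rho=\rho_n^\infty$. Every expected loss equals $1/2$. The smallest sample means of $\xi$ and $\zeta$ have orders $-n^{-3/16}$ and $-n^{-1/8}$, so the gap has order $n^{-3/16}$. Theorem 5 certifies $\frac12+O(n^{-7/32})$, a slack of smaller order than the gap.

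Now take any prior $\pi_1$ and reference hypothesis $h^*=(i^*,j^*)$ built from $S_1$. Given the unordered sample, $S_2$ is a random half of it. So for a draw from $\rho$, the means of $\xi_i$ and $\zeta_j$ on $S_2$ have the orders above. This has two consequences.

- Applying (3) on $S_2$ to the loss $(1+\zeta_j)/2$ forces $\mathrm{KL}(\rho\|\pi_1)=\Omega(n^{3/4})$.
- The mean of $\xi_{i^*}$ on $S_2$ is $O_P(n^{-1/2})$, so $i\ne i^*$ with probability tending to one. Hence the variance $V$ of the excess loss over $h^*$ is $\Omega(1)$.

Every bound of the form $\hat L(\rho,S_2)+c\sqrt{V\,\mathrm{KL}(\rho\|\pi_1)/k}$ therefore has slack $\Omega(n^{-1/8})$, which is polynomially larger than the gap.

## 6 Conclusions and limitations

Every tempered posterior has an empirical certificate that is valid at every sample size and, on average over sample sizes, recovers its generalization gap up to a nearly optimal factor. For cold posteriors of sublinear complexity, two training losses remove the slack of order $\sqrt{\mathrm{KL}/n}$.

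The results have several limits.

- They concern bounded losses and the Gibbs loss, not the loss of the model average.
- Theorem 1 allows any posterior, but its prior is an exact tempered posterior, which can be expensive to compute.
- Theorem 3 says nothing about gaps below its additive term. The constants are not optimized, and we report no experiments.
- A factor $\ln\beta$ separates Theorems 3 and 4.

## 7 Appendix

### 7.1 Proofs for Section 3

The number $a(w)$ is the mean of the density proportional to $e^{-s}$ on $[0,w]$, and $b(w)$ is the mean for $e^s$. In particular $a(w)\le w/2$. From $e^w-1\ge w+w^2/2$ we get

$$\frac12-\frac w4\le\frac1{2+w}\le\frac{a(w)}w\le\frac12.\tag{4}$$

Both $a$ and $b$ are increasing. Also $a(0+)=0$, and $a$ is concave because $w/(e^w-1)$ is convex.

**Lemma 7.** Let $q$ be a distribution on $\mathcal H$ and $f:\mathcal H\to[0,1]$. Put $\mu_s=\mathbb E_q[fe^{-sf}]/\mathbb E_q[e^{-sf}]$. For $w>0$,

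$$a(w)\mu_0+b(w)\mu_w\le-\ln\mathbb E_q[e^{-wf}]\le b(w)\mu_0+a(w)\mu_w.$$

*Proof.* Let $V(s)=-d\mu_s/ds$ be the tilted variance of $f$. Integration by parts gives

$$-\ln\mathbb E_q[e^{-wf}]=\int_0^w\mu_s\,ds=w\mu_w+\int_0^wsV(s)\,ds,$$

and $\int_0^wV=\mu_0-\mu_w$. If $V\equiv0$ we are done.

Otherwise note that $-V'$ is the tilted third central moment, so $|V'|\le V$. Thus $V(s)e^s$ is nondecreasing and $V(s)e^{-s}$ is nonincreasing. By the monotone likelihood ratio property, the mean of the density proportional to $V$ on $[0,w]$ lies between $a(w)$ and $b(w)$. Since $a+b=w$, the claim follows. ∎

For real $x\in[m,n]$, define two temperature curves by

$$x\,g_-(w_-(x))=m\,g_-(\beta),\qquad x\,g_+(w_+(x))=n\,g_+(\beta).$$

Then $w_-$ runs from $\beta$ to $v_-$, and $w_+$ runs from $v_+$ to $\beta$. Since $g_-/g_-'=b$ and $g_+/g_+'=a$,

$$xw_-'=-b(w_-),\qquad xw_+'=-a(w_+).\tag{5}$$

By (4), (5) and $n\le2m$,

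$$\beta m/n\le w_-\le\beta\le w_+\le\sqrt2\,\beta.$$

**Lemma 8.** Let $\bar a=a(\beta)/\beta$ and $\alpha_0=\sqrt m/(\sqrt m+\sqrt n)$.

(i) Both $\alpha_-$ and $1-\alpha_+$ lie in $[\frac mn\bar a,\ \bar a]$.

(ii) $|\alpha_--\alpha_0|\le\beta/4$ and $|\alpha_+-(1-\alpha_0)|\le\sqrt2\,\beta/4$.

*Proof.* (i) By (5),

$$\beta k\alpha_-=\int_m^na(w_-)\,dx,\qquad\beta k\alpha_+=\int_m^nb(w_+)\,dx,\qquad\beta k(1-\alpha_+)=m\int_m^n\frac{a(w_+)}x\,dx.$$

Use the ranges of $w_\pm$, the monotonicity of $a$ and $b$, and the concavity bound $a(\beta m/n)\ge\frac mna(\beta)$.

(ii) By (4) and (5), $v_-=\beta(m/n)^p$ with $p\in[\frac12,\frac12+\frac\beta4]$. Likewise $v_+=\beta(n/m)^{p'}$ with $p'\in[\frac12-\frac{\sqrt2\beta}4,\frac12]$. We have

$$1-\alpha_-=\tfrac nk\big(1-(m/n)^p\big),\qquad1-\alpha_+=\tfrac mk\big((n/m)^{p'}-1\big).$$

At exponent $1/2$ these equal $1-\alpha_0$ and $\alpha_0$. On the stated ranges, their derivatives in the exponent are at most $\sqrt{mn}\ln(n/m)/k\le1$. ∎

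The next lemma is the main step.

**Lemma 9 (Exchange lemma).** Each of the following holds with probability at least $1-\delta$:

$$\ln\mathbb E_\pi\big[e^{-v_-\Lambda_n+\beta k\alpha_-L}\big]\le-F_m+\beta k\varepsilon,\tag{6}$$

$$\ln\mathbb E_\pi\big[e^{-v_+\Lambda_m-\beta k\alpha_+L}\big]\le-F_n+\beta k\varepsilon.\tag{7}$$

*Proof.* The exponents are at most $-\beta\Lambda_m+\beta k$ and $-\beta\Lambda_n+\beta k$ respectively. So we may assume $\varepsilon\le1$.

*Step 1: interpolation.* Let $\Pi=\{(\tau_i,Z_i)\}$ be a Poisson process on $[0,n]\times\mathcal Z$ with intensity $d\tau\otimes\mathcal D$. In this proof, $\Lambda_x(h)=\sum_{\tau_i\le x}\ell(h,Z_i)$. We use the Mecke formula (Last and Penrose, 2017, Theorem 4.1):

$$\mathbb E\sum_if(\tau_i,Z_i,\Pi)=\int_0^n\mathbb E\,\mathbb E_{z\sim\mathcal D}\,f\big(\tau,z,\Pi\cup\{(\tau,z)\}\big)\,d\tau.$$

For (6) set $r=m$, $w=w_-$ and $c=b(w)$. For (7) set $r=n$, $w=w_+$ and $c=a(w)$. Let $t(x)=xw(x)-r\beta$. By (5), $w'=-c/x$ and $t'=w-c$. Define

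$$X_x=\ln\mathbb E_\pi\big[e^{-w(x)\Lambda_x+t(x)L}\big]-\ln\mathbb E_\pi\big[e^{-\beta\Lambda_r}\big],\qquad x\in[m,n].$$

Then $X_r=0$. We must bound $X$ at the other endpoint, which we call $r^*$.

Let $q_x$ and $q^0$ be the normalized distributions on $\mathcal H$ in the two terms of $X_x$. For $z\in\mathcal Z$ put

$$U=-\ln\mathbb E_{q_x}\big[e^{-w\ell(\cdot,z)}\big],\qquad U_0=-\ln\mathbb E_{q^0}\big[e^{-\beta\ell(\cdot,z)}\big].$$

Both lie in $[0,\sqrt2\beta]$. Let $\mu_0$ and $\mu_w$ be as in Lemma 7, for $q_x$ and $f=\ell(\cdot,z)$. Adding a point $(\tau,z)$ with $\tau\le x$ changes $X_x$ by $\mathbb 1[\tau\le r]U_0-U$. It also changes the $q_x$-mean of $\ell(\cdot,z)$ from $\mu_0$ to $\mu_w$.

*Step 2: differentiation.* Let $\theta=\varepsilon/(9\beta)$ and $\varphi(x)=\mathbb E[e^{\theta X_x}]$. The path $x\mapsto X_x$ jumps at the times $\tau_i$. Between jumps its derivative is

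$$(w-c)\,\mathbb E_{q_x}[L]+\frac cx\,\mathbb E_{q_x}[\Lambda_x].$$

Apply the Mecke formula to the sum defining $\Lambda_x$ and to the sum of the jumps of $e^{\theta X_x}$. All terms are integrable, because $|X_x|$ is at most linear in the number of points. It follows that $\varphi$ is absolutely continuous, with

$$\varphi'(x)=\mathbb E\Big[e^{\theta X_x}\,\mathbb E_z\Big\{\theta(w-c)\mu_0+\theta c\mu_wA+e^{\theta\mathbb 1[x\le r]U_0}\big(e^{-\theta U}-1\big)\Big\}\Big],$$

where

$$A=\frac1x\int_0^xe^{\theta(\mathbb 1[\tau\le r]U_0-U)}\,d\tau.$$

Let $u=\sqrt2\,\theta\beta<0.2$. Then $\theta c\le u$ and $|A-1|\le e^u-1$. The last term in braces equals $-\int_0^{\theta U}e^{\theta\mathbb 1[x\le r]U_0-s}ds$, which is within $u(e^u-1)$ of $-\theta U$. So the expression in braces differs from

$$\theta\big[(w-c)\mu_0+c\mu_w-U\big]\tag{8}$$

by at most $2u(e^u-1)\le\frac94u^2=\varepsilon^2/18$.

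By Lemma 7, (8) is nonpositive when $c=b(w)$ and nonnegative when $c=a(w)$. Hence $\varphi'\le\frac{\varepsilon^2}{18}\varphi$ when $r=m$, and $\varphi'\ge-\frac{\varepsilon^2}{18}\varphi$ when $r=n$. In both cases $\varphi(r)=1$ gives $\varphi(r^*)\le e^{k\varepsilon^2/18}$. By Markov's inequality,

$$\mathbb P(X_{r^*}>\beta k\varepsilon)\le e^{k\varepsilon^2/18-k\varepsilon^2/9}=\frac{\delta}{4n}.$$

*Step 3: fixed sample size.* Condition on having exactly $m$ points in $[0,m]$ and $k$ points in $(m,n]$. Since $j!\le e\,j^{j+1/2}e^{-j}$, this event has probability at least $1/(e^2\sqrt{mk})\ge1/(4n)$. Given the event, the marks are i.i.d. from $\mathcal D$, and the inequality $X_{r^*}\le\beta k\varepsilon$ is exactly (6) or (7). ∎

**Proof of Theorems 1 and 2.** By change of measure, (6) and (7) give, for all $\rho$,

$$\beta k\alpha_-L(\rho)-v_-n\hat L(\rho,S)\le\mathrm{KL}(\rho\|\pi)-F_m+\beta k\varepsilon,\tag{9}$$

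$$F_n\le\beta k\alpha_+L(\rho)+v_+m\hat L(\rho,S_1)+\mathrm{KL}(\rho\|\pi)+\beta k\varepsilon.\tag{10}$$

Substitute (1) with $j=m$ in both.

For Theorem 1, add $\beta n\hat L(\rho,S)$ to both sides of (9) and use $(\beta-v_-)n=\beta k(1-\alpha_-)$. For Theorem 2, use $(v_+-\beta)m=\beta k(1-\alpha_+)$. Then divide by $\beta k$. ∎

### 7.2 Proofs for Section 4

**Proof of Theorem 3.** Part (a) is Theorem 1 with $\rho=\rho_n^\beta$, combined with Theorem 2 with $\rho=\rho_m^\beta$.

For (b), apply (a) to each $n$ with $\delta/(2N)$ in place of $\delta$. By Lemma 8(i),

$$0\le\bar a/\alpha_--1\le k/m\le2k/N,\qquad|\alpha_+-(1-\bar a)|\le k/N.$$

Also $\alpha_-\Gamma_n\le2$ and $|G_j|\le1$. Hence

$$\bar a\,\Gamma_n\le\alpha_-\Gamma_n+\frac{4k}N\le(1-\bar a)G_{n-k}+\hat L_{n-k}-\hat L_n+\frac{5k}N+2\varepsilon.$$

Sum over $n$. The training losses telescope to at most $k$. Replacing $G_{n-k}$ by $G_n$ changes the sum by at most $2k$. Divide by $N\bar a$, and use $(1-\bar a)/\bar a=R(\beta)$ and $1/\bar a\le2+\beta$. ∎

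**Proof of Theorem 4.** The posterior will select among many groups of hypotheses. We hide a few groups with high expected loss, using a sparse mixture as in Ingster (1997). Below, $c_\beta$ and $C_\beta$ are positive constants that depend only on $\beta$.

*Construction.* Let $J=\lceil\beta^{N/2}\rceil$ and $I=100N^2$. A point is $z=(i,\sigma)\in[I]\times\{0,1\}^J$. Under $\mathcal D$, the index $i$ is uniform and the $\sigma_j$ are independent Bernoulli$(1/\beta)$. A hypothesis is $h=(j,y)\in[J]\times\{0,1\}^I$, and $\pi$ is uniform. The loss is

$$\ell(h,z)=\begin{cases}y_i&\text{if }\sigma_j=1,\\ \ln(8\beta)/\beta&\text{if }\sigma_j=0.\end{cases}$$

Every hypothesis has expected loss at most $(1+\ln(8\beta))/\beta\le2\ln(\beta)/\beta$. This proves the first claim.

Fix $n\in(N,2N]$, and let $Y_j$ count the sample points with $\sigma_j=1$. If the sampled indices are distinct, group $j$ has posterior weight proportional to $\omega^{Y_j}$, where $\omega=4\beta(1+e^{-\beta})$. In that case also $\hat L_n\le1/100$.

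*The critical count.* Let $P$ and $P'$ be the mass functions of $\mathrm{Bin}(n,1/\beta)$ and $\mathrm{Bin}(n,1/10)$. Their ratio $r=P'/P$ increases by the factor $(\beta-1)/9$ at each step. Let $x^*$ be the largest $x$ with $JP(x)\ge3$.

The bounds $\beta^{-x}(1-1/\beta)^n\le P(x)\le2^n\beta^{-x}$ give $n/5\le x^*\le2n/3$ for large $N$. They also give $r(x^*)\ge2$. From

$$\frac{P(x+1)}{P(x)}=\frac{n-x}{(x+1)(\beta-1)}$$

we obtain three facts.

- $JP(x^*)\le9\beta$.
- At each step up to $x^*$, both $P(x)\omega^x$ and $P(x)r(x)^2$ at least double, and $P(x)$ shrinks by a factor of at most $2\beta$.
- At each step beyond $x^*$, both $P$ and $P'$ at least halve.

*The alternative.* Mark each group independently with probability $\eta=1/r(x^*)\le1/2$. In marked groups, raise the rate of $\sigma_j$ to $1/10$. This is a mixture of i.i.d. models. Its likelihood ratio with respect to $\mathcal D^n$ is

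$$\mathcal L=\prod_j\big(1-\eta+\eta\,r(Y_j)\big).$$

Put $W_j=\eta\,(r(Y_j)\mathbb 1[Y_j\le x^*]-1)\ge-1/2$. Then $\ln\mathcal L\ge\sum_j(W_j-W_j^2)$. Under $\mathcal D$,

$$\mathbb E\sum_jW_j=-J\eta\sum_{x>x^*}P'(x)\ge-J\eta P'(x^*)=-JP(x^*)\ge-9\beta.$$

Let $Q=\sum_{x\le x^*}P(x)r(x)^2$. Then $Q\le2P(x^*)/\eta^2$, and $Q\ge\big(\sum_{x\le x^*}P'(x)\big)^2\ge1/4$. Therefore

$$\mathbb E\sum_jW_j^2\le J\eta^2(Q+1)\le5J\eta^2Q\le90\beta.$$

*A good event.* Choose an integer $d$ with $9\beta2^{-d}\le1/20$, and let $T=\{j:Y_j\ge x^*-d\}$. Under $\mathcal D$, each of the following has probability at least $0.95$.

1. The sampled indices are distinct.
2. Some $Y_j$ equals $x^*$.
3. $\sum_{j\notin T}\omega^{Y_j}\le\omega^{x^*}$, by Markov's inequality and the doubling property.
4. $|T|\le C_\beta$, by Markov's inequality.
5. $\mathcal L\ge c_\beta$, by the inequalities of Chebyshev and Markov.

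On the intersection of these events, $T$ carries at least half of the posterior mass.

Under the mixture and given the data, the groups are marked independently. Each $j\in T$ is marked with probability at least $\beta^{-d}/2$. So all of $T$ is marked with probability at least some $c'_\beta>0$. In that case

$$L_n\ge\frac12\cdot\frac1{10}\cdot\frac12\Big(1-\frac nI\Big)>\frac1{50},$$

because the posterior leaves the unseen coordinates of $y$ uniform.

*Conclusion.* Suppose $\mathbb P_{\mathcal D}(B-\hat L_n\ge1/100)<1/2$. Then with $\mathcal D$-probability at least $1/4$, events 1–5 hold and $B<1/50$. Under the mixture, $\mathbb P(L_n>B)\ge c_\beta c'_\beta/4$. The same then holds under one of its components. Taking $\delta_0=c_\beta c'_\beta/8$ gives a contradiction. ∎

### 7.3 Proofs for Section 5

**Proof of Theorem 5.** Apply (9) and (10) to each $\beta$ in the grid $\{1,\frac12,\dots,2^{-\lceil\log_2n\rceil}\}$, with $\delta/(2n)$ in place of $\delta$. They all hold with probability at least $1-\delta$, with $\varepsilon=\sqrt{18\ln(8n^2/\delta)/k}$.

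The training loss of a tempered posterior decreases with the inverse temperature, since its derivative is a negative multiple of a variance (Zhang, 2024, Chapter 2). So for $\lambda\ge1\ge\beta$, identity (1) at $\rho=\rho_j^\beta$ gives

$$F_j\ge\beta\,\mathbb E_{\rho_j^\beta}[\Lambda_j]\ge\beta j\hat L_j.$$

Use this in (9) with $\rho=\rho_n^\lambda$, and in (10) with $\rho=\rho_m^\lambda$. With $e_\beta=K/(\beta k)+\varepsilon$, we get

$$\alpha_-G_n\le\frac mk(\hat L_n-\hat L_m)+e_\beta=\alpha_0\hat G+e_\beta,$$

$$\alpha_+G_m\ge\frac nk(\hat L_n-\hat L_m)-e_\beta=(1-\alpha_0)(\hat R-\hat L_m)-e_\beta.$$

Here $\hat R-\hat L_m=\sqrt{n/m}\,\hat G$. For $\beta\le1$, Lemma 8(i) gives $\alpha_-\ge a(1)/2>1/5$ and $\alpha_+\ge1/2$. With Lemma 8(ii),

$$L_n\le\hat R+\tfrac54\beta|\hat G|+5e_\beta,\qquad L_m\ge\hat R-\beta|\hat G|-2e_\beta.$$

It remains to choose $\beta$. Let $\beta^*=2\sqrt{K/(k|\hat G|)}$. Since $K\ge1$ and $k|\hat G|\le m/\alpha_0$, we have $\beta^*\ge1/n$.

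- If $\beta^*\ge1$, take $\beta=1$. Both errors are then at most $10K/k+5\varepsilon$.
- Otherwise take a grid point in $[\beta^*,2\beta^*]$. Both errors are then at most $7.5\sqrt{|\hat G|K/k}+5\varepsilon$. ∎

**Proof of Corollary 6.** Let $E=\sqrt{\bar K/N}$ and $u=k/N$. By (3) and a union bound, with probability at least $1-\delta$, empirical and expected losses differ by $O(E)$ for all $j\in[N/2,2N]$ and all $\rho$ with $\mathrm{KL}(\rho\|\pi)\le\bar K$.

By (1), the training loss of $\rho_j^\lambda$ exceeds that of any such $\rho$, on the same points, by at most $\bar K/j$. Hence all the $L_j$ lie within $O(E)$ of each other.

Theorem 5 gives $|\hat G|\le\max(|G_m|,|G_n|)+\Delta=O(E)+\Delta$. Substituting this into the definition of $\Delta$ and solving,

$$\Delta=O\Big(E^{3/2}u^{-1/2}+E^2/u+\sqrt{\ln(N/\delta)/(uN)}\Big).$$

This is $o(E)$ if $u\to0$ slowly enough.

Finally, $B_n-L_n\le L_{n-k}-L_n+2\Delta$. The differences $L_{n-k}-L_n$ telescope, so their average is $O(uE)=o(E)$. ∎
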